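# On Representations of Mean-Field Variational Inference for Truncated Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a posterior with full support, mean-field variational inference (MFVI) can be described by a Wasserstein gradient flow, by a system of Fokker–Planck equations, or by a McKean–Vlasov diffusion. We ask what these descriptions become when the posterior is truncated to a convex body. A product measure then occupies an inscribed box, which is part of the unknown. Coordinate-wise algorithms freeze this box after one sweep, whatever the step size. The gradient flow moves it according to a balance of the pressures on its walls. For every convex body, we prove that the flow is the unique solution of the resulting free boundary problem, and that it is the law of a pathwise unique reflected diffusion. For polytopes and strictly convex bodies, the box jumps at time zero to an explicit max-min fair position and moves continuously afterwards. For a suitable convex body in $\mathbb R^3$, a wall jumps at a positive time.

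## 1. Introduction

Bayesian models often confine their latent variables by hard constraints, such as an ordering of the coordinates, a budget, or a bound on a norm. The posterior then has the form
$$\mu(dx)\propto e^{-V(x)}\mathbf 1_K(x)\,dx$$
for a convex set $K\subset\mathbb R^d$. MFVI approximates $\mu$ by a product measure $\nu$ that minimizes the Kullback–Leibler divergence $D(\nu\|\mu)$.

For $K=\mathbb R^d$, Ghosh, Lu, Nowicki and Zhang [10] start from a coordinate-wise Euler scheme for this problem. They describe its small-step limit as a gradient flow, as a PDE and as an SDE. We ask: *what are the three representations when the posterior is truncated, and does the scheme still lead to them?*

A product measure carried by $K$ is carried by an axis-parallel box inside $K$. That box may meet $\partial K$ only at its corners, so a boundary condition on $\partial K$ does not determine the dynamics. A law of motion for the box is needed.

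**Contributions:**

- Theorem 1 shows that the coordinate-wise scheme fixes the box in its first sweep. For strongly log-concave posteriors, the scheme recovers the gradient flow from every start if and only if $K$ is itself a box.
- Theorem 2 gives the law of motion. Each marginal behaves as a gas between two massless pistons, and the vector of the $2d$ pressures is normal to the convex set of inscribed boxes. For every convex body, this free boundary problem has exactly one solution, which is the gradient flow. No regularity of the walls and no convexity of $V$ is assumed.
- Theorem 3 represents the flow by a pathwise unique McKean–Vlasov diffusion, reflected at walls that are determined by its mean local times.
- Theorem 4 shows, for a class containing all polytopes and all strictly convex bodies, that the box is maximal and continuous at every positive time. It also identifies the initial jump. For symmetric uniform posteriors, the box travels from the egalitarian to the Nash solution of a bargaining problem (Corollary 2).
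- Theorem 5 shows that continuity fails for general convex bodies.

**Prior Work:** Lacker [16] gives a rigorous theory of the mean-field flow and its diffusion when $K=\mathbb R^d$ and $\nabla V$ is Lipschitz. Arnese and Lacker [3] prove that coordinate ascent (CAVI) converges for finite convex potentials of polynomial growth. Further algorithms and guarantees appear in [8, 9, 14, 23]. To our knowledge, the flow has not been studied for a posterior whose support is not a product. It is classical that coordinate descent can stall on a nonseparable constraint (see [22]). Theorem 1 makes this precise for MFVI, and our main results are Theorems 2–5.

Reflected McKean–Vlasov equations have been treated in fixed domains [19] and in prescribed moving domains [12]. Briand, Cardaliaguet, Chaudru de Raynal and Hu [7] treat constraints given by a smooth function of the law. Our constraint involves the endpoints of the support, which are not even continuous in the law. The closest moving-barrier models have a single barrier, which either has inertia [5] or is determined by a constraint on the law of its local time [13]. A different free boundary problem with a Wasserstein gradient structure arises in osmosis [24]. The Hilbert space geometry of Sec. 4 is standard (compare [14]), and our uniqueness proof adapts Tanaka's monotonicity argument [20].

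**Organization:** Sec. 2 fixes the setting, and Sec. 3 formulates the mean-field problem and the scheme. Sec. 4 treats the gradient flow, Sec. 5 the PDE and the SDE, and Sec. 6 the walls. The longer proofs are in the Appendix.

## 2. Representations of the Truncated Posterior

Throughout, $K\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. The potential $V$ is smooth near $K$, and we extend it to a function in $C_c^\infty(\mathbb R^d)$. We fix $\lambda\in\mathbb R$ with $\nabla^2V\ge\lambda I$ on $K$, and put $M=\sup|\nabla V|$ and $D=\operatorname{diam}K$. Up to a constant, the divergence from $\mu$ is
$$J(\nu)=\int V\,d\nu+\int\rho\log\rho\,dx$$
if $\nu$ has a density $\rho$ and $\nu(K)=1$. Otherwise $J(\nu)=+\infty$.

Without the mean-field restriction, truncation changes the picture of Jordan, Kinderlehrer and Otto [15] only by a boundary condition [2, 20]. The table compares that case with the results below.

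| | All measures | Product measures |
|---|---|---|
| Domain of the flow for $t>0$ | $K$ | a moving box in $K$ |
| PDE | Fokker–Planck, no flux through $\partial K$ | free boundary problem |
| SDE | Langevin, reflected at $\partial K$ | reflected at law-dependent walls |

## 3. Truncated MFVI Formulation

A box $\prod_i[a_i,b_i]$ has $2d$ *walls* $\alpha=(i,\pm)$. We record their outward positions in a vector $z\in\mathbb R^{2d}$, with $z_{i+}=b_i$ and $z_{i-}=-a_i$. Inclusion of boxes is then the coordinate-wise order. The boxes contained in $K$, degenerate ones included, form a compact convex set $B\subset\mathbb R^{2d}$.

A box $z\in B$ is *proper* if $a_i<b_i$ for all $i$. It is *maximal* if no other box of $B$ contains it. The normal cone of $B$ at $z$ is
$$N(z)=\{p\in\mathbb R^{2d}:\ p\cdot(w-z)\le0\ \text{ for all }w\in B\}.$$
If $z$ is proper, each wall can be moved inward, so $N(z)\subset\mathbb R_+^{2d}$.

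Let $\mathcal Q_K$ be the set of product probability measures $\nu=\nu_1\otimes\dots\otimes\nu_d$ with $\nu(K)=1$. MFVI minimizes $J$ over $\mathcal Q_K$. Let $z(\nu)$ be the smallest box containing the support of $\nu$. Its vertices belong to the support, so $z(\nu)\in B$. Each $z_\alpha(\nu)$ is lower semicontinuous in $\nu$. We write
$$\Psi_i(x_i;\nu)=\int V(x)\prod_{j\ne i}\nu_j(dx_j),$$
and $\Psi_i'$ for its derivative in $x_i$.

The scheme of [10] with step $h$ updates $i=1,\dots,d$ in turn:
$$\nu_i^k\in\operatorname*{arg\,min}_{\nu_i}\Big\{\frac1{2h}W_2^2(\nu_i,\nu_i^{k-1})+J\big(\nu_1^k\otimes\dots\otimes\nu_{i-1}^k\otimes\nu_i\otimes\nu_{i+1}^{k-1}\otimes\dots\otimes\nu_d^{k-1}\big)\Big\}.\tag{1}$$
The case $h=\infty$ is CAVI.

## 4. Truncated MFVI: Gradient Flow Representation

Identify a product measure with its vector of quantile functions $q=(q_1,\dots,q_d)\in L^2(0,1)^d$. This is an isometry for $W_2$. The map $q\mapsto z$ is affine along segments, so $\mathcal Q_K$ is convex. It is also compact.

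The entropy term of $J$ is convex and lower semicontinuous in $q$ [1, Ch. 9]. The potential term
$$\mathcal V(q)=\int_{(0,1)^d} V(q_1(u_1),\dots,q_d(u_d))\,du$$
is $\lambda$-convex on $\mathcal Q_K$ and has the Lipschitz gradient $(\Psi_i'(q_i;\nu))_i$. Interpolating with the uniform law on a cube in $K$ shows that $\{J<\infty\}$ is dense in $\mathcal Q_K$. The general theory ([6, Ch. III]; [1, Theorem 4.0.4 and Corollary 4.0.6]) therefore gives the following, where $\partial J$ is the Fréchet subdifferential.

**Proposition 1.** *Each $\nu^0\in\mathcal Q_K$ starts a unique continuous curve in $\mathcal Q_K$, locally Lipschitz on $(0,\infty)$, with $-\dot q\in\partial J(q)$ almost everywhere. This curve, the gradient flow of $J$, is the limit of the implicit Euler scheme $q^k=(I+h\partial J)^{-1}q^{k-1}$. It satisfies $\partial J(q(t))\ne\emptyset$ for every $t>0$. If $\lambda\ge0$, it converges to a minimizer of $J$ as $t\to\infty$.*

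The scheme (1) has a different limit. Starting from $z(\nu^0)$, enlarge the first side as far as $K$ allows, then the second, and so on. Call the result the *greedy box* $G$.

**Theorem 1.** *Let $J(\nu^0)<\infty$.*

1. *For every $h\in(0,\infty]$ and $k\ge1$, the support of $\nu^k$ is $G$, and $G$ is maximal.*
2. *As $h\downarrow0$, $\nu^{\lfloor t/h\rfloor}$ converges in $W_2$ to the gradient flow of $J_G$, the functional with $K$ replaced by $G$.*
3. *If $\lambda>0$, this limit is the gradient flow of $J$ for every such $\nu^0$ if and only if $K$ is a box.*

*Proof.* In an update of $\nu_i$, the admissible marginals are those carried by $I_i$, the largest interval that fits in $K$ together with the other current sides. Suppose the minimizing density vanished on a set $E\subset I_i$ of positive measure. Mixing in the uniform law on $E$ with weight $\varepsilon$ would change the objective by at most $\varepsilon\log\varepsilon+O(\varepsilon)<0$. So the new support is $I_i$, and the first sweep produces $G$.

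The interval $I_i$ always contains the current $i$-th side, and it can only shrink when the other sides grow. Hence it equals the $i$-th side of $G$ in every sweep. This proves part 1.

It follows that (1) is also the scheme for $J_G$, whose nonsmooth part is a sum of convex functions of the separate $q_i$. The optimality conditions of one sweep therefore combine into
$$q^k=(I+h\partial J_G)^{-1}(q^{k-1}+he^k),\qquad\|e^k\|\le C\|q^k-q^{k-1}\|.$$
Telescoping (1) gives $\sum_k\|q^k-q^{k-1}\|^2\le2h(J(\nu^0)-\min J)$. Thus $\sum_{k\le t/h}h\|e^k\|\to0$. For small $h$ the resolvent is $(1+h\lambda)^{-1}$-Lipschitz, so part 2 follows from Proposition 1.

If $K$ is a box, then $G=K$. Otherwise let $\nu^*$ be the unique minimizer of $J$, and let $G^*\ne K$ be its box. A CAVI sweep fixes $\nu^*$, so $G^*$ is maximal. Take $\nu^0$ uniform on a cube in $K\setminus G^*$. Then $G\ne G^*$, so $G^*\not\subset G$. The limit of the scheme stays in the closed set $\mathcal Q_G$, whereas the flow of $J$ tends to $\nu^*\notin\mathcal Q_G$. ∎

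The loss can be arbitrarily large. For the uniform law on the unit ball and a start on $[-\varepsilon,\varepsilon]^d$, the sides $2,\dots,d$ keep length $2\varepsilon$ forever. Moreover, every proper maximal box $G$ carries a fixed point of CAVI, namely a minimizer of $J_G$. So the coordinate-wise optimality criterion of [10, Proposition 1] does not extend to truncated posteriors. Corollary 1 below supplies the missing condition.

**Remark 4.1 (soft constraints).** The functionals associated with the potentials $V+n\operatorname{dist}(\cdot,K)^2$ are uniformly semiconvex and increase to $J$. They therefore converge in the sense of Mosco, and their gradient flows converge [4, Ch. 3]. So the flow of Proposition 1 is the limit of the full-support flows of [10, 16].

**Remark 4.2 (a convergent scheme).** Suppose $0<\lambda I\le\nabla^2V\le h^{-1}I$ on $K$. Follow the step $q\mapsto q-h\nabla\mathcal V(q)$ by the proximal step of the entropy on $\mathcal Q_K$. This standard forward–backward map fixes $\nu^*$ and contracts by the factor $1-h\lambda$. For a given box, the proximal step splits into $d$ one-dimensional problems. The only joint operation is a convex minimization over $z\in B$.

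## 5. Truncated MFVI: As Free Boundary PDE and Reflected SDE

### 5.1. The equations

In classical notation, the free boundary problem is
$$\begin{cases}\partial_t\rho_i=\partial_x(\rho_i\Psi_i')+\partial_x^2\rho_i,&a_i(t)<x<b_i(t),\\ \rho_i\,\dot x=-\partial_x\rho_i-\rho_i\Psi_i',&\text{along }x=a_i(t)\text{ and }x=b_i(t),\\ p(t)\in N(z(t)),&p_{i+}=\rho_i(t,b_i),\quad p_{i-}=\rho_i(t,a_i).\end{cases}\tag{2}$$
The second line says that no mass crosses a wall. The third says that no admissible displacement of the walls lets the *pressures* $p_\alpha$ do positive work. The walls may be discontinuous, so we use a weak form that does not involve their velocities.

**Definition 1 (Free boundary problem).** A solution of (2) is a continuous curve $\nu:[0,\infty)\to\mathcal Q_K$ together with $p\in L^1_{\rm loc}([0,\infty);\mathbb R^{2d})$, subject to two conditions. First, for almost every $t$, the box $z(t)=z(\nu(t))$ is proper and $p(t)\in N(z(t))$. Second, for all $i$, all $t$ and all $f\in C^2(\mathbb R)$,
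$$\int f\,d\nu_i(t)-\int f\,d\nu_i(0)=\int_0^t\Big[\int(f''-\Psi_i'f')\,d\nu_i-p_{i+}f'(b_i)+p_{i-}f'(a_i)\Big]ds.\tag{3}$$

**Definition 2 (Reflected diffusion).** Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space. A solution of
$$dX_i=-\Psi_i'(X_i;\nu(t))\,dt+\sqrt2\,dW_i-dL_{i+}+dL_{i-}\tag{4}$$
is a continuous adapted pair $(X,L)$ such that:

- $\nu(t):=\bigotimes_i\operatorname{Law}X_i(t)$ belongs to $\mathcal Q_K$, and we put $z(t)=z(\nu(t))$;
- each $L_\alpha$ is nondecreasing and starts at $0$;
- $dL_{i+}$ is carried by $\{t:X_i(t)=b_i(t)\}$, and $dL_{i-}$ by $\{t:X_i(t)=a_i(t)\}$;
- $\mathbb EL(t)=\int_0^tp(s)\,ds$, where $p(s)\in N(z(s))$ for almost every $s$.

For $\alpha=(i,\pm)$ we write $X_\alpha=\pm X_i$ and $W_\alpha=\pm W_i$.

### 5.2. Equivalence of the representations

We need three lemmas, which are proved in Appendices A.1–A.3.

**Lemma 5.1.** *Let $\xi\in\partial J(q)$. Then the box $z$ is proper, each density $\rho_i$ is absolutely continuous on $[a_i,b_i]$, and the vector $p$ of boundary values lies in $N(z)$. For $f\in C^2(\mathbb R)$,*
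$$-\int_0^1\xi_i\,f'(q_i)\,du=\int(f''-\Psi_i'f')\,d\nu_i-p_{i+}f'(b_i)+p_{i-}f'(a_i).\tag{5}$$

**Lemma 5.2.** *For each solution $(\nu,p)$ of (2) there is a solution of (4) with independent coordinates, $\operatorname{Law}X(t)=\nu(t)$ and $\mathbb EL(t)=\int_0^tp$. Two solutions of (2) with the same initial law can be realized in this way on one space, with the same $W$ and $X(0)$.*

**Lemma 5.3.** *Two solutions of (4) on one space with the same $W$ satisfy*
$$\mathbb E|X(t)-\tilde X(t)|^2\le e^{-2\lambda t}\,\mathbb E|X(0)-\tilde X(0)|^2.$$

**Theorem 2.** *For every convex body $K$ and every $\nu^0\in\mathcal Q_K$, problem (2) has exactly one solution starting at $\nu^0$, and $\nu$ is the gradient flow of $J$. For every $t>0$, the density $\rho_i(t,\cdot)$ is absolutely continuous on $[a_i(t),b_i(t)]$. For almost every $t$, the pressures are its boundary values.*

*Proof.* Apply Lemma 5.1 along the gradient flow with $\xi=-\dot q$. This gives the differentiated form of (3) for almost every $t$. The choices $f=x$ and $f=x^2$ show that $p$ is measurable and is determined by $\nu$.

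To see that $p$ is integrable, take a cube in $K$ with centre $c$ and half-side $r$, and let $f_i=(x-c_i)^2/2$. Testing $p\in N(z)$ against this cube gives
$$r\sum_\alpha p_\alpha\le\sum_i\big(p_{i+}f_i'(b_i)-p_{i-}f_i'(a_i)\big)\le d(1+MD)-\frac d{dt}\sum_i\int f_i\,d\nu_i .$$
Hence $p$ is integrable up to $t=0$, and (3) holds. Uniqueness follows from Lemmas 5.2 and 5.3. ∎

Uniqueness also holds on a bounded time interval, because a solution can be continued by the gradient flow.

**Theorem 3.** *For every $\nu^0\in\mathcal Q_K$, equation (4) has, on some probability space, a solution with independent coordinates whose law at time $t$ is the gradient flow started at $\nu^0$. Pathwise uniqueness holds for $X$.*

*Proof.* Existence follows from Theorem 2 and Lemma 5.2, and uniqueness from Lemma 5.3. ∎

**Corollary 1.** *Let $\lambda\ge0$. A measure $\nu\in\mathcal Q_K$ with a proper box $z$ minimizes $J$ on $\mathcal Q_K$ if and only if $\rho_i\propto e^{-\Psi_i}$ on $[a_i,b_i]$ for all $i$ and the vector of boundary values lies in $N(z)$.*

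*Proof.* Necessity is Lemma 5.1 with $\xi=0$. Conversely, integration by parts shows that such a $\nu$ is a stationary solution of (2). By Theorem 2, $0\in\partial J(q)$, and $J$ is convex. ∎

**Example (ordered parameters).** Let $K=\{0\le x_1\le\dots\le x_d\le1\}$ and $V=\sum_iU(x_i)$. The third line of (2) says that neighbouring marginals press equally on their common wall. Let $R$ solve $\partial_tR=\partial_x(RU')+\partial_x^2R$ on $[0,1]$, with no flux at the ends and initial datum $\sum_i\nu_i^0$. Define $s_i(t)$ by $\int_0^{s_i}R\,dx=i$. Then
$$\rho_i=R\,\mathbf 1_{[s_{i-1},s_i]}$$
satisfies (2), as one sees by differentiating the definition of $s_i$. So the MFVI flow is obtained by cutting one linear Fokker–Planck solution at its quantiles. This parallels Harris's relabelling of colliding particles [11].

## 6. Truncated MFVI: Motion of the Walls

Continuity of $\nu(t)$ gives only lower semicontinuity of the walls, since an arbitrarily small mass can hold a wall far out. Whether more is true depends on $K$.

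**Assumption 1.** $K=\{x:\ x_{I_k}\in K_k,\ k=1,\dots,m\}$. Here $I_k\subset\{1,\dots,d\}$, and $K_k\subset\mathbb R^{I_k}$ is a closed convex set whose boundary contains no segment parallel to a coordinate axis.

Strictly convex bodies satisfy this. So do polytopes, taking $I_k$ to be the support of the $k$-th facet normal, and so do bodies that are finite intersections of these.

A *corner* is a pair $c=(k,\sigma)$ with $\sigma\in\{\pm\}^{I_k}$. Its walls are $(i,\sigma_i)$ for $i\in I_k$, and its position is $v_c(z)=(\sigma_iz_{i\sigma_i})_{i\in I_k}$. It *touches* at $z$ if $v_c(z)\in\partial K_k$. A wall is *blocked* if it belongs to a touching corner, and *free* otherwise. Call $z\in B$ *regular* if it is proper or lies in the interior of $K$. We write $\mathbf 1$ for the vector of ones.

The next lemma says that, near a given box, walls far outside it must carry a fixed share of the pressure on its free walls.

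**Lemma 6.1.** *Under Assumption 1, let $z^*$ be regular, and let $F$ be its set of free walls. Then $z^*$ is maximal if and only if $F=\emptyset$. Moreover, there are $\delta,\eta>0$ such that, for every proper $z\in B$ with $z\ge z^*-\eta\mathbf 1$ and every $p\in N(z)$,*
$$\sum_{\alpha\in F}p_\alpha\le\frac D\delta\sum_{\alpha\in F}p_\alpha\,\mathbf 1\{z_\alpha\ge z_\alpha^*+\delta\}.\tag{6}$$

*Proof.* Let $n\ne0$ be an outer normal of $K_k$ at a corner $v_c(z)$ of a proper box. Following the edges of the box from this corner shows that $\sigma_in_i\ge0$ for $i\in I_k$. Equality would put an edge in $\partial K_k$, so $\sigma_in_i>0$.

Consequently, any $z'\in B$ with $z'\ge z^*$ agrees with $z^*$ on the blocked walls. The free walls can be moved slightly outward. This proves the first claim.

Choose $\delta$ so that $v_c(z^*+2\delta\mathbf 1)\in K_k$ for every corner that does not touch at $z^*$. By compactness and the preceding paragraph, we can choose $\eta$ so that $z\in B$ and $z\ge z^*-\eta\mathbf 1$ imply $z_\alpha\le z_\alpha^*+2\delta$ for all $\alpha\notin F$.

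Near a proper $z$, the set $B$ is defined by the constraints $v_c(z)\in K_k$, and a small cube inside $K$ satisfies them all strictly. The sum and chain rules for normal cones [18, §23] give $p=\sum_cp^c$. Here $p^c\ge0$ is supported on the walls of $c$, where its entries are $\sigma_in_i$ for an outer normal $n$ at $v_c(z)$, possibly zero.

If $c$ does not touch at $z^*$, then $p^c\cdot(z-z^*-2\delta\mathbf 1)\ge0$, and the blocked walls contribute nonpositive terms to this sum. If $c$ touches at $z^*$, it has no wall in $F$. Therefore
$$\sum_{\alpha\in F}p_\alpha(z_\alpha-z_\alpha^*-2\delta)\ge0 .$$
The terms with $z_\alpha<z_\alpha^*+\delta$ are at most $-\delta p_\alpha$, and the others are at most $Dp_\alpha$. This gives (6). ∎

Starting from a regular box $z^0$, move all free walls outward at unit speed, and stop each one when it becomes blocked. Let $z^r$ be the box at time $r$ of this procedure. It is regular for every $r$. After a finite time it equals a maximal box $z^\infty$, the *max-min fair enlargement* of $z^0$.

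**Theorem 4.** *Under Assumption 1, the box $z(t)$ of the gradient flow has the following properties.*

1. *It is maximal for every $t>0$, and it is continuous on $(0,\infty)$.*
2. *If $z(0)$ is regular, then $z(t)$ converges as $t\downarrow0$ to the max-min fair enlargement of $z(0)$.*

The proof is in Appendix A.4. In particular, the initial jump depends neither on $V$ nor on how $\nu^0$ distributes its mass within its box.

If $K$ is invariant under sign changes of the coordinates, then $S=K\cap\mathbb R^d_+$ is a $d$-player bargaining problem with disagreement point $0$ (see [21]). Its *Nash solution* maximizes $\prod_ib_i$ over $S$. Its *lexicographic egalitarian solution* is obtained by raising all the $b_i$ at equal speed, each for as long as possible.

**Corollary 2.** *Let $K$ satisfy Assumption 1 and be invariant under sign changes. Let $V=0$, and start the flow from the point mass at the origin. Then its box is $\prod_i[-b_i(t),b_i(t)]$, where $b(t)$ is a continuous path on the Pareto frontier of $S$ for $t>0$. The path tends to the lexicographic egalitarian solution as $t\downarrow0$ and to the Nash solution as $t\to\infty$.*

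*Proof.* Uniqueness makes the flow symmetric, and Theorem 4 gives everything except the last limit. By Proposition 1, the flow tends to a minimizer of $J$. This is the uniform law on a symmetric box of largest volume. That box is maximal, so lower semicontinuity forces $z(t)$ to converge to it. ∎

In the same language, Theorem 1 says that the coordinate-wise scheme selects its box by serial dictatorship.

Assumption 1 cannot be dropped from Theorem 4.

**Theorem 5.** *There are a convex body $K\subset\mathbb R^3$ and a measure $\nu^0\in\mathcal Q_K$ such that, for $V=0$, a wall of the gradient flow has a jump at a positive time.*

The construction is in Appendix A.5. Our results concern bounded $K$ and scalar factors. We make no claim about differentiability of the walls, even under Assumption 1.

## Appendix A. Proofs

### A.1. Proof of Lemma 5.1

Since $J(q)<\infty$, the marginals have densities and $z$ is proper. For $f=(f_i)\in C^2(\mathbb R)^d$ and small $\varepsilon$, the functions $q_i+\varepsilon f_i'(q_i)$ are quantile functions. Their box is $z+\varepsilon\Delta(f)$, where
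$$\Delta_{i+}(f)=f_i'(b_i),\qquad\Delta_{i-}(f)=-f_i'(a_i).$$
If $z+\Delta(f)\in B$, the perturbation lies in $\mathcal Q_K$ for small $\varepsilon\ge0$. The entropy term changes by $-\sum_i\int\log(1+\varepsilon f_i'')\,d\nu_i$, so the subgradient inequality gives
$$\ell(f):=\sum_i\Big[\int(\Psi_i'f_i'-f_i'')\,d\nu_i-\int_0^1\xi_if_i'(q_i)\,du\Big]\ge0.$$
Applying this to $\pm f$ shows that $\ell$ vanishes on $\ker\Delta$. Since $z$ is proper, $\Delta$ is onto $\mathbb R^{2d}$. Hence $\ell(f)=-p\cdot\Delta(f)$ for a vector $p$, and the inequality says that $p\in N(z)$. This is (5).

As $\nu_i$ has no atoms, $\xi_i=g_i\circ q_i$ for some $g_i\in L^2(\nu_i)$. By (5), the distributional derivative of $\rho_i$ on $\mathbb R$ is
$$(g_i-\Psi_i')\rho_i+p_{i-}\delta_{a_i}-p_{i+}\delta_{b_i}.$$
The first term is integrable. So $\rho_i$ is absolutely continuous on $[a_i,b_i]$, with boundary values $p_{i-}$ and $p_{i+}$. ∎

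### A.2. Proof of Lemma 5.2

We construct the coordinates independently, so fix $i$ and omit it. Put $\beta(t,x)=-\Psi_i'(x;\nu(t))$. This function and its $x$-derivatives are bounded and continuous. The *free* equation is $dY=\beta(t,Y)\,dt+\sqrt2\,dW$.

*Step 1: approximations with exact marginals.* Let $h=2^{-n}$ and $X^n(0)\sim\nu(0)$. Between multiples of $h$, let $X^n$ follow the free equation. At a grid time $t>0$, the law $\hat\nu$ of $X^n(t-)$ has a density. Obtain $X^n(t)$ by applying the monotone map from $\hat\nu$ to $\nu(t)$. Let $L_+^n$ and $L_-^n$ accumulate the sizes of the downward and the upward jumps, respectively.

The coupling is monotone. In terms of distribution functions, this gives
$$\mathbb E\big(X^n(t-)-X^n(t)\big)_+=\int(F_{\nu(t)}-F_{\hat\nu})_+\,dx=\sup_f\int f\,d(\hat\nu-\nu(t)),$$
where $f'$ ranges over $C_c^\infty(\mathbb R;[0,1])$.

For such $f$, the function $g(s,x)=\mathbb E[f(Y(t))\mid Y(s)=x]$ is a classical solution of $\partial_sg+g''+\beta g'=0$. It satisfies $0\le g'\le e^{Ch}$ on $[t-h,t]$. Identity (3) extends to time-dependent test functions by Riemann sums, and for $g$ it gives
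$$\int f\,d(\hat\nu-\nu(t))=\int_{t-h}^t\big[p_+g'(s,b)-p_-g'(s,a)\big]ds.$$
So the expected jump of $L^n_+$ at $t$ is at most $e^{Ch}\int_{t-h}^tp_+$. The same holds for $L_-^n$ and $p_-$.

*Step 2: passage to the limit.* By these bounds, the random measures $dL^n_\pm$ are tight in the vague topology. The drift integrals are uniformly Lipschitz. Pass to a subsequence and a Skorokhod representation along which these objects, the initial point and the Brownian motion converge almost surely. Let $X$ be the càdlàg process assembled from the limits.

By Fatou's lemma, the mean measure of $dL_\pm$ is $(p_\pm-r_\pm)\,dt$ for some $r_\pm\ge0$. In particular, $dL_\pm$ almost surely does not charge a given Lebesgue-null set of times. Thus $X^n(t)\to X(t)$ almost surely for each $t$, and dominated convergence gives
$$X(t)=X(0)+\int_0^t\beta(s,X(s))\,ds+\sqrt2\,W(t)-L_+(t)+L_-(t).$$
We have $X(t)\sim\nu(t)$ at dyadic times, and hence at all times. The increments of $W$ remain independent of the past in the limit.

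*Step 3: location of the pushing.* By Fubini's theorem, almost surely $a\le X\le b$ at almost every time. In particular, $X$ is bounded. Averaging on each side of a common Lebesgue point $s>0$ of $a$ and $b$ gives
$$X(s),\,X(s-)\in[a(s),b(s)].$$
The remaining times, together with those at which $a=b$, form a deterministic null set. It is not charged by $dL_\pm$.

Comparing $\mathbb EX(t)$ with (3) for $f=x$ shows that $r_+=r_-=:r$. In Itô's formula for $X^2$, the term containing $L$ is $-\int(X(s)+X(s-))(dL_+-dL_-)$. Comparing its expectation with (3) for $f=x^2$ gives
$$\mathbb E\int_0^t\big(2b-X(s)-X(s-)\big)dL_++\mathbb E\int_0^t\big(X(s)+X(s-)-2a\big)dL_-+2\int_0^t(b-a)r\,ds=0.$$
All three integrands are nonnegative. Hence $r=0$. Also $X(s)=X(s-)=b(s)$ for $dL_+$-almost every $s$, and $X(s)=X(s-)=a(s)$ for $dL_-$-almost every $s$.

It follows that $X$ is continuous. An atom of one of $dL_\pm$ would then be an atom of both, at a time when $a=b$. So $L_\pm$ are continuous too.

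For two solutions of (2), perform Step 1 for both with the same $X(0)$ and $W$, and take a joint limit in Step 2. ∎

### A.3. Proof of Lemma 5.3

Almost every path of $\tilde X$ lies in the support of its law on path space, and evaluation at a fixed time is continuous. So, almost surely, $\tilde X_\alpha(t)\le\tilde z_\alpha(t)$ for all $t$ simultaneously. It follows that
$$(X_\alpha-\tilde X_\alpha)\,dL_\alpha\ge(z_\alpha-\tilde z_\alpha)\,dL_\alpha,$$
and likewise with the roles exchanged. The noise cancels in $X-\tilde X$, so for almost every $t$,
$$\frac12\frac d{dt}\mathbb E|X-\tilde X|^2\le-\sum_i\mathbb E\Big[(X_i-\tilde X_i)\big(\Psi_i'(X_i;\nu)-\Psi_i'(\tilde X_i;\tilde\nu)\big)\Big]-(p-\tilde p)\cdot(z-\tilde z).$$
The definition of $N$ gives $(p-\tilde p)\cdot(z-\tilde z)\ge0$.

Take pairs $(Y_i,\tilde Y_i)$, independent across $i$, with the laws of $(X_i(t),\tilde X_i(t))$. Then $Y,\tilde Y\in K$, and the sum over $i$ equals
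$$\mathbb E\big[(Y-\tilde Y)\cdot(\nabla V(Y)-\nabla V(\tilde Y))\big]\ge\lambda\,\mathbb E|X-\tilde X|^2.$$
Gronwall's inequality finishes the proof. ∎

### A.4. Proof of Theorem 4

Let $X$ be the diffusion of Theorem 3.

**Part 1.** Fix $t_0>0$, and suppose that the proper box $z^*=z(t_0)$ has a nonempty set $F$ of free walls. We show that (6) prevents these walls from sweeping all the mass back into $z^*$ by time $t_0$.

Take $\delta,\eta$ from Lemma 6.1, with $\eta$ smaller than every side length of $z^*$, and put $\varepsilon=\delta/4$. Let $\tau>0$ be so small that $M\tau\le\varepsilon/2$ and, by lower semicontinuity, $z(t)\ge z^*-\eta\mathbf 1$ on $[t_0-\tau,t_0]$. All times below lie in this interval, and all constants are independent of $\tau$. For $\alpha\in F$ set
$$Y_\alpha=X_\alpha-z_\alpha^*,\qquad y_\alpha=z_\alpha-z_\alpha^*,\qquad\Lambda(t)=\sum_{\alpha\in F}\int_t^{t_0}p_\alpha\,ds .$$
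In the coordinate $Y_\alpha$, the wall opposite to $\alpha$ stays in $(-\infty,0)$.

Since $Y_\alpha(t_0)\le0$, equation (4) gives
$$L_\alpha(t_0)-L_\alpha(t)\ge\Big(Y_\alpha(t)-M\tau+\sqrt2\,\big(W_\alpha(t_0)-W_\alpha(t)\big)\Big)_+ .$$
Thus $\Lambda(t)>0$ for $t<t_0$. By the inequalities of Jensen and Markov,
$$\mathbb P(Y_\alpha(t)>\varepsilon)\le2\Lambda(t)/\varepsilon.\tag{7}$$
The function $\Lambda$ is nonincreasing. So for a smooth $f$ vanishing on $(-\infty,\varepsilon]$ and for $t\le s$, (3) and (7) give
$$\Big|\mathbb Ef(Y_\alpha(s))-\mathbb Ef(Y_\alpha(t))+\int_t^sp_\alpha f'(y_\alpha)\Big|\le C_f\,\tau\Lambda(t).\tag{8}$$

Fix three smooth nondecreasing functions:

- $g$ rises from $0$ to $1$ across $[\varepsilon,2\varepsilon]$;
- $\varphi$ rises from $0$ to $1$ across $[2\varepsilon,3\varepsilon]$;
- $f$ vanishes on $(-\infty,3\varepsilon]$, with $f'\le1$ everywhere and $f'=1$ on $[4\varepsilon,\infty)$.

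Let $m_\alpha(t)=\mathbb E\varphi(Y_\alpha(t))$. Apply (8) with $s=t_0$, and use $f(Y_\alpha)\le D\varphi(Y_\alpha)$. This gives
$$\int_t^{t_0}p_\alpha\mathbf 1\{y_\alpha\ge\delta\}\le Dm_\alpha(t)+C\tau\Lambda(t).$$
Sum over $F$ and use (6). For small $\tau$, we obtain a constant $c>0$ such that
$$\text{for every }t<t_0\text{ there is }\alpha\in F\text{ with }m_\alpha(t)\ge c\Lambda(t).\tag{9}$$

Put $\kappa=\min(c\varepsilon/8,1/2)$. The function $\Lambda$ is continuous and vanishes at $t_0$, so we can choose $2d+1$ increasing times at which its successive values have ratio $\kappa$. Two of them, $t<s$, share the same wall $\alpha$ in (9). They satisfy
$$\kappa^{2d}\Lambda(t)\le\Lambda(s)\le\kappa\Lambda(t).$$

Suppose first that $y_\alpha\ge2\varepsilon$ throughout $[t,s]$. Then $g'(y_\alpha)=0$ there. By (7), (8) and $g\ge\varphi$,
$$\frac c4\Lambda(t)\ge\frac{2\Lambda(s)}\varepsilon\ge\mathbb Eg(Y_\alpha(s))\ge(c-C\tau)\Lambda(t).$$

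Otherwise $y_\alpha(u)<2\varepsilon$ for some $u\in[t,s]$, and then $m_\alpha(u)=0$. Applying (8) to $\varphi$ on $[u,s]$ gives
$$c\kappa^{2d}\Lambda(t)\le m_\alpha(s)\le C\tau\Lambda(t).$$

Both cases are impossible for small $\tau$. Hence $z(t_0)$ is maximal. Any limit point of $z(t)$ as $t\to t_0$ belongs to $B$ and contains $z(t_0)$, so it equals $z(t_0)$. This proves continuity.

**Part 2.** Let $z^0=z(0)$. The set
$$A=\{r\ge0:\ \liminf_{t\downarrow0}z(t)\ge z^r\}$$
is a closed interval containing $0$. Take $r\in A$ such that $z^r$ has a nonempty set $F$ of free walls, and take $\delta$ from Lemma 6.1 with $z^*=z^r$. We show that $r+\delta/2\in A$. This implies $\liminf z(t)\ge z^\infty$, and maximality of $z^\infty$ then gives convergence.

For $\alpha\in F$, now put $Y_\alpha=X_\alpha-z_\alpha^0$ and $y_\alpha=z_\alpha-z_\alpha^0$. Note that $z^r_\alpha-z^0_\alpha=r$. Let $\varepsilon=\delta/5$. At small times, (6) applies. By lower semicontinuity, the opposite wall $\bar\alpha$ then lies below $\varepsilon$ in the coordinate $Y_\alpha$.

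Test (3) with $\exp(\gamma y-(\gamma^2+M\gamma)s)$, where $\gamma\ge1$ and $y$ is that coordinate. The interior term is nonpositive and $Y_\alpha(0)\le0$, so
$$\gamma\,e^{\gamma(r+\delta)-(\gamma^2+M\gamma)t}\int_0^tp_\alpha\mathbf 1\{y_\alpha\ge r+\delta\}\le1+\gamma e^{\gamma\varepsilon}\int_0^tp_{\bar\alpha}.$$
Choose $\gamma=(r+\delta-\varepsilon)/(2t)$, sum over $F$, and use (6). For every $\alpha\in F$ and small $t$, we get
$$\mathbb EL_\alpha(t)\le Ce^{-(r+\delta-\varepsilon)^2/4t}.$$

On the other hand, $Y_\alpha(t)\ge Y_\alpha(0)-Mt+\sqrt2\,W_\alpha(t)-L_\alpha(t)$, and $\mathbb P(Y_\alpha(0)>-\varepsilon/2)>0$. The Gaussian tail therefore gives, for small $t$,
$$\mathbb E\big(Y_\alpha(t)-r-\delta/2\big)_+\ge e^{-(r+\delta/2+\varepsilon)^2/4t}-Ce^{-(r+\delta-\varepsilon)^2/4t}>0.$$
So $y_\alpha(t)>r+\delta/2$ for all $\alpha\in F$ and all small $t$. The walls outside $F$ do not move after time $r$ of the enlargement procedure. Hence $r+\delta/2\in A$. ∎

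### A.5. Proof of Theorem 5

We construct three solutions of (3) with $V=0$, for $t$ near $0$. They have supports $[0,b_j(t)]$ and upper pressures $p_j(t)$, and $b_1$ jumps at $t=0$. We then choose $K$ so that the pressures balance. Write $\omega_j=p_j\dot b_j$ for the power delivered to the $j$-th moving wall.

*Step 1: a wall that loses its pressure and jumps.* Let $\rho(0,x)=c(1+\cos x)^3$, normalized on $[0,\pi]$. This trigonometric polynomial extends to an entire solution $\rho(t,x)$ of the heat equation, which is even about $0$ and about $\pi$. The function
$$m(t,y)=\int_{\pi-y}^\pi\rho(t,x)\,dx$$
also solves the heat equation, and $m(0,y)=c'y^7+O(y^9)$ with $c'>0$.

Hence $s^{-7}m(-s^2,sw)$ is analytic in $(s,w)$. At $s=0$ it equals $c'H(w)$, where $H=e^{-\partial_w^2}w^7$ is a rescaled Hermite polynomial. Its zeros are real and simple, and we let $w_0$ be the largest. The implicit function theorem gives an analytic $w(s)$ with $w(0)=w_0$ and $m(-s^2,sw(s))=0$.

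For $t=-s^2$ with small $s\ge0$, put $b_1(t)=\pi-sw(s)$. Then $\rho(t,\cdot)$ has mass one on $[0,b_1(t)]$. We have
$$\rho(-s^2,\pi-y)=c's^6H'(y/s)+O\big((s^2+y^2)^4\big),$$
and $H'(w)\ge c''(1+w)^6$ on a half-line containing $w_0$ in its interior. So, for small $s>0$, $\rho$ is positive on the part of $[0,b_1(t)]$ near $\pi$. On the rest it is positive by continuity. Conservation of mass gives the no-flux condition at $b_1$. Thus the restriction of $\rho$ to $[0,b_1(t)]$ satisfies (3), with its boundary values as pressures.

For $t>0$, let $b_1(t)=2\pi$. Continue by the Neumann heat flow on $[0,2\pi]$, started from $\rho(0,\cdot)\mathbf 1_{[0,\pi]}$. Then $b_1$ jumps from $\pi$ to $2\pi$ at $t=0$.

On both sides of $0$ we have $p_1=O(|t|^3)$. For $t<0$, $\ddot b_1=O(|t|^{-3/2})$, and $\omega_1$ is $s^5$ times an analytic function of $s$. With $\omega_1=0$ for $t\ge0$, the function $\omega_1$ is therefore $C^2$. For $t,t'$ near $0$,
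$$p_1(t)\big(b_1(t')-b_1(t)\big)\le\omega_1(t)(t'-t)+C_1(t'-t)^2.\tag{10}$$
If $|t'-t|\le|t|/2$, this follows from Taylor's formula. Otherwise it follows from $p_1=O(|t|^3)$ and $\omega_1=O(|t|^{5/2})$.

*Step 2: a wall with prescribed power.* Let $\omega\in C^2([t_1,t_1+1/16])$ with $|\omega|\le1/8$. For $u\in[0,1]$, consider
$$P_t=P^2P_{uu},\qquad P_u(t,0)=0,\qquad (PP_u)(t,1)=-\omega(t).\tag{11}$$
Take a smooth initial datum $P^0$ that satisfies the boundary conditions and $|P^0-2|\le1/4$.

We use the following case of [17, Theorem V.7.4]. A uniformly parabolic equation $P_t=a(P)P_{uu}$, with conditions $a(P)P_u=\psi(t,P)$ at the endpoints, has a global solution with $P_t$ and $P_{uu}$ continuous up to the boundary. It suffices that $a$ and $\psi$ are $C^2$ and bounded together with their derivatives, and that the datum is smooth and satisfies the boundary conditions.

To apply this, replace the undifferentiated factors $P$ in (11) by $\chi(P)$. Here $\chi:\mathbb R\to[1/2,4]$ is smooth, equals the identity on $[1,3]$, and is constant near $\pm\infty$. The solution satisfies $|P_u(t,1)|\le1/4$, so the functions $2\pm\big(1/4+u^2/4+8(t-t_1)\big)$ are barriers. Hence $1\le P\le3$, and $P$ solves (11).

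The quantile function $q(t,u)=\int_0^udv/P(t,v)$ satisfies $q_t=-P_u$. Therefore
$$\frac d{dt}\int_0^1f(q)\,du=\int_0^1f''(q)\,du-\big[Pf'(q)\big]_{u=0}^{u=1}.$$
This is (3), with $b=q(t,1)\le1$ and upper pressure $p=P(t,1)\in C^1$. Moreover $p\dot b=\omega$. So $b\in C^2$ and $p\ddot b=\dot\omega-\omega\dot p/p$.

*Step 3: the body.* For the third coordinate, apply Step 2 with $t_1=-1/32$ and a power $\omega_3$ that equals $-1/16-\omega_1$ near $0$.

For the second coordinate, take $\omega_2=1/16$ and choose $P^0_{uu}(1)$ large. Then $\dot p_2$ is large just after the initial time, so $p_2\ddot b_2$ is as negative as we wish there. This problem is autonomous, so we may shift such a time to $0$.

In this way, for some $\eta>0$ and all $t,t''\in[-\eta,\eta]$,
$$p_2(t)\ddot b_2(t'')+p_3(t)\ddot b_3(t'')\le-2C_1,\qquad \omega_1(t)+\omega_2(t)+\omega_3(t)=0.$$
Decreasing $\eta$ if necessary, Taylor's formula and (10) give
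$$\sum_{j=1}^3p_j(t)\big(b_j(t')-b_j(t)\big)\le0\qquad\text{for all }t,t'\in[-\eta,\eta].\tag{12}$$
Define
$$K=\Big\{x\in[0,2\pi]^3:\ \sum_jp_j(t)\big(x_j-b_j(t)\big)\le0\ \text{ for all }t\in[-\eta,\eta]\Big\}.$$

By (12) and $p_j\ge0$, the set $K$ contains each box $\prod_j[0,b_j(t)]$. In particular, it is a convex body. Any box in $K$ has nonnegative lower endpoints, and its upper vertex satisfies the constraint indexed by $t$. Hence the vector of all six pressures at time $t$ belongs to $N(z(t))$.

The product of the three marginals thus solves (2) on $[-\eta,\eta]$. By Theorem 2, it is the gradient flow started from its value at $-\eta$. Its wall $b_1$ jumps after the positive time $\eta$ has elapsed. ∎
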